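# Global Stability and Worst-Case Sharp Tuning of the Two-Loop Stabilizer for Optimal Steady-State Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regulation of a stable LTI plant to the solution of an equality-constrained convex program under unknown constant disturbances. Simpson-Porco's two-loop stabilizer for this task is known to be locally stable when its time constants satisfy $\tau_1\gg\tau_2\gg0$. For one admissible choice of its gains, we prove global stability whenever $(\ell_1/\tau_1)^2+(\chi\ell_2/\tau_2)^2<1$. Here $\ell_1,\ell_2$ are weighted $\mathcal H_\infty$ norms of the plant transient, and $\chi$, assumed finite, measures how the cost couples the loops. We assume a bounded solution set, an output cost with Lipschitz gradient, and a smooth input cost that is either finite everywhere or a barrier; barriers are handled by an anti-windup term. Strong convexity is not needed. For separable costs, $\chi$ can be chosen independently of the cost. The tuning region is sharp in the worst case over plants and costs. The results are applied to a two-actuator example and to power system frequency control.

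## I. Introduction

Many engineering systems must settle at an operating point that minimizes a cost while certain outputs meet their targets exactly. When the disturbances are unknown, this point has to be found by feedback. The resulting design problem is called optimal steady-state (OSS) control [1], [2], or feedback-based optimization [3].

For a stable plant, Simpson-Porco [1] proposed a controller with two integral loops, whose gain matrices require only the DC gain of the plant. One loop enforces the equality constraints, and the other decreases the cost along the feasible subspace. Theorem 4.3 of [1] gives local exponential stability under strong convexity, provided that the constraint loop is much slower than the plant and the cost loop is much slower again. Neither separation is quantified.

Explicit gain bounds are available for related controllers. Without output equality constraints, Menta et al. [4] and Hauswirth et al. [5, Thm. III.2] prove global convergence of gradient controllers under a bound that involves no convexity modulus. The results for primal-dual controllers in [5]–[7] allow output constraints, but rely on exponentially stable optimization dynamics and on Lipschitz conditions. Time-scale separation has also been removed by assuming a sufficiently strongly convex cost [8], a monotone plant [9], or a dynamic plant model [10]. Independent tuning of linear integral loops is studied in [11], and a related splitting into feasibility and cost dynamics, without a plant, appears in [12]. We are not aware of an earlier global gain bound for equality-constrained OSS control of general stable plants that is sharp, or that is uniform over all separable convex input costs.

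*Contributions:* We strengthen [1, Thm. 4.3] for one of the gain selections that it permits.

1. Theorem 4.1 replaces local stability by global stability, and replaces $\tau_1\gg\tau_2\gg0$ by an explicit ellipse in the gains $(1/\tau_1,1/\tau_2)$. It does not need strong convexity. It requires Assumption 2.2 below, a finite coupling bound $\chi$, and an anti-windup term if the input set has a boundary. With no output cost, every $\tau_1>0$ is allowed.
2. Lemma 3.2 supplies $\chi$ for several classes of costs. For separable costs, including barriers, one value serves the entire class. With additional integrators, the whole tuning condition becomes independent of such costs (Corollary 4.2).
3. Under the local hypotheses of [1] alone, the separation between the two loops is still unnecessary (Proposition 4.3).
4. The ellipse is sharp in the worst case (Theorem 4.4). For twice differentiable input costs, under nondegeneracy conditions, the threshold on $\tau_2$ is sharp for each cost, taken up to a linear term (Theorem 4.5).

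The proof of Theorem 4.1 adds a cost term to a quadratic function of the plant transient, as in [4], [5]. The new step is a tight bound on the $\mathcal L_2$ gain from the velocity of the constraint loop to the velocity of the cost loop. This bound does not depend on $\tau_1$.

## II. Problem Formulation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean, spectral and $\mathcal H_\infty$ norms. The plant is
$$\dot x=Ax+Bu+B_ww,\qquad z=Cx+Du+D_ww, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $z\in\mathbb R^r$, the matrix $A$ is Hurwitz, and $w\in\mathcal W$ is constant. Its DC gains are $G_u=D-CA^{-1}B$ and $G_w=D_w-CA^{-1}B_w$. The desired steady state solves
$$\begin{aligned}\underset{\bar u\in\mathcal U,\ \bar z\in\mathcal Z}{\text{minimize}}\quad&f_0(\bar u)+g_0(\bar z)\\ \text{subject to}\quad&\bar z=G_u\bar u+G_ww,\qquad 0=H_z\bar z+H_u\bar u+H_ww.\end{aligned}\tag{2}$$
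Set $N=H_zG_u+H_u\in\mathbb R^{n_c\times m}$ and $\tilde N=H_zG_w+H_w$, with $1\le n_c<m$. The following conditions come from [1] and hold throughout.

**Assumption 2.1 (Problem Data).** The sets $\mathcal U,\mathcal Z$ are closed and convex. On their interiors, $f_0,g_0$ are convex with locally Lipschitz gradients. The set $\mathcal W$ is compact and convex. For each $w\in\mathcal W$, problem (2) has an optimal point and has a feasible point interior to $\mathcal U\times\mathcal Z$. The matrix $N$ has full row rank, and the controller measures $z$ and $H_zz+H_uu+H_ww$.

Let the columns of $T_u\in\mathbb R^{m\times q}$, $q=m-n_c$, be a basis of $\operatorname{null}(N)$, and let $T_z=G_uT_u$. We call a cost a *barrier* if it tends to $+\infty$ at every boundary point of its domain. This holds vacuously when the domain is the whole space.

**Assumption 2.2 (Global Data).** The cost $f_0$ is a barrier, and the solution set of (2) is bounded for each $w\in\mathcal W$. Moreover, $\mathcal Z=\mathbb R^r$ and there is a matrix $E$ such that
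$$|T_z^{\mathsf T}(\nabla g_0(z)-\nabla g_0(z'))|\le|E(z-z')|\quad\text{for all }z,z'.\tag{3}$$

Condition (3) is modelled on [5, Assumption III.1]. If $\nabla g_0$ is $L_g$-Lipschitz, one may take $E=L_g\|T_z\|I$. No global Lipschitz condition is placed on $\nabla f_0$.

**Problem 2.1 (Global OSS Control).** Find a controller with the following properties for each $w\in\mathcal W$. Every closed-loop solution with $u(0)\in\operatorname{int}\mathcal U$ exists for all $t\ge0$ and keeps $u(t)$ in $\operatorname{int}\mathcal U$. The equilibria correspond exactly to the optimal points of (2). The set of equilibria is Lyapunov stable and attracts all of these solutions.

### A. Review of the Two-Loop Stabilizer

The controller of [1] integrates the errors of the feasible subspace optimality model [2],
$$e_1=T_u^{\mathsf T}\nabla f_0(u)+T_z^{\mathsf T}\nabla g_0(z),\qquad e_2=H_zz+H_uu+H_ww,$$
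according to
$$\tau_1\dot\eta_1=-e_1,\qquad\tau_2\dot\eta_2=-e_2,\qquad u=K_1\eta_1+K_2\eta_2.\tag{4}$$
Put $M=NK_2$. The gain $K_2$ is chosen so that $-M$ is Hurwitz, and $K_1$ is a full column rank solution of $(I-K_2M^{-1}N)K_1=T_uP$ for some $P\succ0$. If the objective is strongly convex on the feasible set, [1, Thm. 4.3] gives a unique, optimal and locally exponentially stable equilibrium for $\tau_1\gg\tau_2\gg0$.

We keep the freedom in $K_2$ and $P$, and select $K_1=T_uP$. This is admissible because $NT_u=0$, and Proposition 4.6 explains the choice. Replacing $(T_u,T_z,\eta_1)$ by $(T_uP^{1/2},T_zP^{1/2},P^{1/2}\eta_1)$ reduces to the case $P=I$, which we assume from now on. The matrix $K=[\,T_u\ \ K_2\,]$ is invertible, since $NK=[\,0\ \ M\,]$.

## III. Development of Coupling Bounds

Assumption 2.2 is in force in this section. In controller coordinates, the steady-state cost is
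$$\Phi(a,b)=f_0(T_ua+K_2b)+g_0\big(G_u(T_ua+K_2b)+G_ww\big).$$
We suppress its dependence on $w$, and write $\nabla_1,\nabla_2$ for the gradients in $a,b$. Its domain is the open convex set $\mathcal D=K^{-1}\operatorname{int}\mathcal U$. The projection of $\mathcal D$ onto the $b$ coordinate is an open convex set $\mathcal B$.

The constraints of (2) say that $b$ equals $v^\star(w)=-M^{-1}\tilde Nw$. Fix a closed convex set $\mathcal V$ with
$$v^\star(\mathcal W)\subseteq\mathcal V\subseteq\mathcal B.\tag{5}$$
By Assumption 2.1, the choice $\mathcal V=v^\star(\mathcal W)$ is always possible. If $\mathcal U=\mathbb R^m$, so is $\mathcal V=\mathbb R^{n_c}$.

### A. The Gap Function

We measure suboptimality at the current value of $b$, by means of
$$\varphi(b)=\inf_a\Phi(a,b),\qquad W(a,b)=\Phi(a,b)-\varphi(b).$$

**Lemma 3.1 (Gap Function).** For each $b\in\mathcal B$ the infimum is attained. The function $W$ is continuously differentiable on $\mathcal D$, and for every minimizer $a'$ of $\Phi(\cdot,b)$,
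$$\nabla W(a,b)=\nabla\Phi(a,b)-\nabla\Phi(a',b).\tag{6}$$
For compact $\mathcal C\subset\mathcal B$ and $c\ge0$, the set $\{(a,b)\in\mathcal D: b\in\mathcal C,\ W\le c\}$ is compact.

*Proof:* Extended by $+\infty$ outside $\mathcal D$, the function $\Phi$ is closed and convex. Let $a^\star$ minimize $\Phi(\cdot,v^\star)$, and take $c'\ge\varphi(v^\star)$. Suppose that the closed set $\{b\in\mathcal C,\ \Phi\le c'\}$ is unbounded. Then the closed convex set $\{\Phi\le c'\}$ has a recession direction $(h,0)\neq0$. The convex function $t\mapsto\Phi(a^\star+th,v^\star)$ is bounded above on $[0,\infty)$, hence nonincreasing. This yields a ray of optimal points, contrary to Assumption 2.2.

These sets are therefore compact, and the infimum is attained. The function $\varphi$ is finite and convex on $\mathcal B$, hence continuous, which gives the last claim.

If $\lambda\in\partial\varphi(b)$, then $(0,\lambda)\in\partial\Phi(a',b)$, so $\lambda=\nabla_2\Phi(a',b)$. A convex function with a unique subgradient at each point of an open set is continuously differentiable there [13, Thms. 25.1, 25.5]. This proves (6). $\square$

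**Definition 3.1 (Coupling Bound).** A number $\chi\ge1$ is a *coupling bound* if, for all $w\in\mathcal W$ and all $(a,b)\in\mathcal D$ with $b\in\mathcal V$,
$$|\nabla W(a,b)|\le\chi\,|\nabla_1\Phi(a,b)|.\tag{7}$$

Since $\nabla_1W=\nabla_1\Phi$, this is equivalent to $|\nabla_2W|\le\sigma|\nabla_1\Phi|$ with $\sigma=\sqrt{\chi^2-1}$. Rescaling the cost does not change $\chi$.

### B. Explicit Coupling Bounds

A cost is *separable* if it is a sum of convex functions of single coordinates, defined on a product of intervals. Let $R=\operatorname{col}(K,G_uK)$, or $R=K$ if $g_0=0$. Let $R_1$ consist of the first $q$ columns of $R$; it has full column rank. A subscript $\mathcal I$ selects the rows in an index set $\mathcal I$.

**Lemma 3.2 (Coupling Bounds).** In each case below, the hypotheses are to hold for all $w\in\mathcal W$.

(i) If $f_0$ and $g_0$ are separable, a coupling bound is
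$$\chi_{\rm sep}=\max\big\{\|R_{1,\mathcal I}^{-1}R_{\mathcal I}\|:\ |\mathcal I|=q,\ \det R_{1,\mathcal I}\ne0\big\}.\tag{8}$$

(ii) Let $\mathcal U=\mathbb R^m$, let $\nabla\Phi$ be $L$-Lipschitz, and put $\kappa=L/\mu$. If $\Phi(\cdot,b)$ is $\mu$-strongly convex for each $b\in\mathcal V$, then $\sqrt\kappa$ is a coupling bound. If $\Phi$ is jointly $\mu$-strongly convex, so is $(\kappa+1)/(2\sqrt\kappa)$.

(iii) Let $\Phi$ be twice continuously differentiable, with Hessian blocks $\Phi_{ij}$ and $\Phi_{11}\succ0$. When finite, the number
$$\chi_{\rm H}=\sup_{w\in\mathcal W,\ (a,b)\in\mathcal D}\big(1+\|\Phi_{11}^{-1}\Phi_{12}\|^2\big)^{1/2}\tag{9}$$
is a coupling bound.

(iv) If $\mathcal U$ is bounded and $\Phi(\cdot,b)$ is $\mu$-strongly convex for each $b\in\mathcal V$, then a finite coupling bound exists.

Part (i) rests on the uniform boundedness of diagonally weighted pseudoinverses, due to Dikin (see [14]), Stewart [15] and Todd [16]. We use it in the form given in [17]. The second constant in (ii) is the one in the Kantorovich inequality.

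*Proof:* Write $h=a-a'$, let $\gamma$ be the vector in (6), and let $\gamma_1=\nabla_1\Phi(a,b)$ be its first block.

(i) Derivatives of scalar convex functions are monotone. Hence $\gamma=R^{\mathsf T}\Lambda R_1h$ for some diagonal $\Lambda\succeq0$. By continuity, it suffices to prove $|R^{\mathsf T}\Lambda R_1h|\le\chi_{\rm sep}|R_1^{\mathsf T}\Lambda R_1h|$ for $\Lambda\succ0$. In that case $\gamma=F^{\mathsf T}\gamma_1$, where $F=(R_1^{\mathsf T}\Lambda R_1)^{-1}R_1^{\mathsf T}\Lambda R$. Express each entry of $F$ by Cramer's rule, and expand both determinants by the Cauchy–Binet formula. This gives
$$F=\sum_{\mathcal I}\theta_{\mathcal I}R_{1,\mathcal I}^{-1}R_{\mathcal I},\qquad\theta_{\mathcal I}=\frac{(\det R_{1,\mathcal I})^2\prod_{i\in\mathcal I}\Lambda_{ii}}{\det(R_1^{\mathsf T}\Lambda R_1)},$$
where the sum runs over the sets in (8). The weights are positive and sum to one, so $\|F\|\le\chi_{\rm sep}$.

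(ii) Cocoercivity [18, Thm. 2.1.5] and $\mu|h|\le|\gamma_1|$ give $|\gamma|^2\le Lh^{\mathsf T}\gamma_1\le\kappa|\gamma_1|^2$. Under joint strong convexity, [18, Thm. 2.1.12] gives
$$(L+\mu)h^{\mathsf T}\gamma_1\ge\mu L|h|^2+|\gamma|^2\ge2\sqrt{\mu L}\,|h||\gamma|,$$
and the claim follows from the Cauchy–Schwarz inequality.

(iii) The function $\Phi(\cdot,b)$ is strictly convex and blows up at the boundary of its domain, so it is of Legendre type. Its gradient is therefore a bijection onto an open convex set [13, Thm. 26.5]. It is a diffeomorphism because $\Phi_{11}\succ0$. Define $a(t)$ for $t\in[0,1]$ by $\nabla_1\Phi(a(t),b)=t\gamma_1$. This curve joins $a'$ to $a$, and
$$\tfrac{d}{dt}\nabla\Phi(a(t),b)=\operatorname{col}(I,\Phi_{21}\Phi_{11}^{-1})\gamma_1.$$
Integration gives $|\gamma|\le\chi_{\rm H}|\gamma_1|$.

(iv) Here $\mathcal D$ is bounded and $\mathcal V$ is compact. Note that $\gamma_1=0$ implies $\gamma=0$. Suppose that $|\gamma^k|/|\gamma_1^k|\to\infty$ along points $(a_k,b_k,w_k)$. Passing to a subsequence, assume that $(a_k,b_k)\to(a,b)$ and $\gamma^k/|\gamma^k|\to(0,\mathsf n)$, with $b\in\mathcal V$ and $|\mathsf n|=1$.

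The $g_0$ term of $\Phi$ is bounded on $\mathcal D\times\mathcal W$, so the gap functions for different $w$ differ by a uniformly bounded amount. By Lemma 3.1, the minimizers $(a_k',b_k)$ stay in a compact subset of $\mathcal D$. If $(a,b)\in\mathcal D$, all the points involved lie in a compact set on which $\nabla\Phi$ is $L$-Lipschitz, uniformly in $w$. The ratio is then at most $L/\mu$, a contradiction.

Otherwise $\Phi(a_k,b_k)\to\infty$. For each $\eta\in\mathcal D$, convexity then gives $\nabla\Phi(a_k,b_k)^{\mathsf T}(\eta-(a_k,b_k))\to-\infty$. Since $\nabla\Phi(a_k',b_k)$ is bounded, the same holds with $\gamma^k$ in place of the gradient. Dividing by $|\gamma^k|$, we obtain $\mathsf n^{\mathsf T}(b''-b)\le0$ for all $b''\in\mathcal B$. This is impossible, because $b$ lies in the open set $\mathcal B$. $\square$

## IV. Tuning of the Two-Loop Stabilizer

Let $G(s)=C(sI-A)^{-1}B+D$. The plant dynamics enter our conditions only through the stable, strictly proper transfer matrix
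$$\Psi(s)=\frac{G(s)-G_u}{s}K=C(sI-A)^{-1}A^{-1}BK.$$
This is the Laplace transform of the transient part of the step response. Define
$$\ell_1=\|E\Psi\|_\infty,\qquad\ell_2=\nu\|H_z\Psi\|_\infty,\qquad\nu=\|s(sI+M)^{-1}\|_\infty.$$
We have $\nu=1$ when $M=I$, for example when $K_2=N^\dagger$.

### A. Global Tuning

To accommodate input limits, we add a classical back-calculation anti-windup term [19] to (4):
$$\begin{aligned}\tau_1\dot\eta_1&=-e_1,&u&=T_u\eta_1+K_2v,\\ \tau_2\dot\eta_2&=-e_2-M(\eta_2-v),\qquad&v&=\operatorname{proj}_{\mathcal V}(\eta_2).\end{aligned}\tag{10}$$
Here $\mathcal V$ satisfies (5) and the projection is Euclidean. For $\mathcal V=\mathbb R^{n_c}$, this is exactly (4) with $K_1=T_u$.

**Theorem 4.1 (Global Two-Loop Stabilizer).** Let Assumptions 2.1 and 2.2 hold, and let $\chi$ be a coupling bound. The controller (10) solves Problem 2.1 for all $\tau_1,\tau_2>0$ such that
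$$\left(\frac{\ell_1}{\tau_1}\right)^2+\left(\frac{\chi\ell_2}{\tau_2}\right)^2<1.\tag{11}$$
If in addition $\Phi(\cdot,v^\star)$ is strongly convex, the equilibrium is unique and locally exponentially stable. It is globally exponentially stable if, furthermore, $\mathcal U=\mathbb R^m$ and $\nabla\Phi$ is globally Lipschitz.

Strong convexity of $\Phi(\cdot,v^\star)$ is the convexity hypothesis of [1, Thm. 4.3]. When $g_0=0$, we may take $E=0$, and (11) becomes $\tau_2>\chi\ell_2$. The cost loop, which is the slowest element in [1], may then be arbitrarily fast.

*Proof of Theorem 4.1:* Fix $w$. The closed-loop vector field is locally Lipschitz on the open set $\Omega$ of states with $(\eta_1,v)\in\mathcal D$. The projection is nonexpansive, so along solutions $v$ is locally Lipschitz and $|\dot v|\le|\dot\eta_2|$. All relations involving time derivatives hold almost everywhere. Put
$$\zeta=x+A^{-1}(Bu+B_ww),\qquad X=\operatorname{col}(\zeta,\eta_2-v^\star),\qquad\delta=\operatorname{col}(\dot\eta_1,\dot v).$$
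Then $z=G_uu+G_ww+C\zeta$ and $e_2=M(v-v^\star)+H_zC\zeta$. The closed loop therefore satisfies
$$\dot\zeta=A\zeta+A^{-1}BK\delta,\qquad\tau_2\dot\eta_2=-M(\eta_2-v^\star)-H_zC\zeta,\tag{12}$$
$$\tau_1\dot\eta_1=-\nabla_1\Phi(\eta_1,v)-d,\qquad|d|\le|EC\zeta|,\tag{13}$$
where $d=T_z^{\mathsf T}(\nabla g_0(z)-\nabla g_0(z-C\zeta))$. Let $Y=\operatorname{col}(EC\zeta/\tau_1,\ \chi\dot\eta_2)$, which is a linear function of $X$.

*Step 1: the cost loop.* Let $p=\nabla_1\Phi(\eta_1,v)/\tau_1$, so that $p+\dot\eta_1=-d/\tau_1$. By (7), the derivative of $W(\eta_1,v)$ satisfies
$$\begin{aligned}\frac2{\tau_1}\dot W&\le2p^{\mathsf T}\dot\eta_1+2\sigma|p||\dot v|\\&\le2p^{\mathsf T}\dot\eta_1+|p|^2+\sigma^2|\dot v|^2\\&=|p+\dot\eta_1|^2+\chi^2|\dot v|^2-|\delta|^2\\&\le|Y|^2-|\delta|^2.\end{aligned}\tag{14}$$

*Step 2: the plant and the constraint loop.* Regard (12) as an LTI system with state $X$, input $\delta$ and output $Y$. Its state matrix is block triangular and Hurwitz. Its transfer matrix is
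$$\operatorname{col}\big(E\Psi(s)/\tau_1,\ -\chi s(\tau_2sI+M)^{-1}H_z\Psi(s)\big).$$
The two blocks have norms at most $\ell_1/\tau_1$ and $\chi\ell_2/\tau_2$. By (11), the system has $\mathcal H_\infty$ norm less than one. For a Hurwitz system with this property, the strict bounded real lemma [20] provides $S\succ0$ and $\epsilon>0$ such that
$$\tfrac d{dt}X^{\mathsf T}SX\le|\delta|^2-|Y|^2-\epsilon(|X|^2+|\delta|^2).\tag{15}$$

Define $V=\frac2{\tau_1}W(\eta_1,v)+X^{\mathsf T}SX$. By (13), $|\nabla_1\Phi|\le\tau_1|\delta|+\|EC\||X|$. Adding (14) and (15) therefore gives
$$\dot V\le-\epsilon'\big(|X|^2+|\nabla_1\Phi(\eta_1,v)|^2\big),\tag{16}$$
with $\epsilon'>0$ independent of the solution.

*Step 3: convergence.* On a sublevel set of $V$, the vector $X$ is bounded, so $v$ lies in a compact subset of $\mathcal V\subseteq\mathcal B$. By Lemma 3.1, the point $(\eta_1,v)$ and the associated minimizers $(a',v)$ lie in a compact subset of $\mathcal D$. Thus $x$ is bounded, and the sublevel set is a compact subset of $\Omega$. By (16), solutions exist and remain in $\Omega$ for all $t\ge0$.

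On such a sublevel set, convexity gives
$$W\le\nabla_1\Phi^{\mathsf T}(\eta_1-a')\le c|\nabla_1\Phi|,$$
and also $X^{\mathsf T}SX\le c|X|$, for some $c>0$. Hence $\dot V\le-c'V^2$ for some $c'>0$, and $V(t)\to0$.

Now $V=0$ exactly when $\zeta=0$, $\eta_2=v=v^\star$, and $\eta_1$ minimizes $\Phi(\cdot,v^\star)$. These states are equilibria, and they correspond to the optimal points of (2). There are no other equilibria, since $V\to0$ along every solution. As $V$ is continuous and nonincreasing with compact sublevel sets, its zero set is stable and attracts every solution in $\Omega$.

*Step 4: exponential stability.* Let $\Phi(\cdot,v^\star)$ be $\mu$-strongly convex with minimizer $a^\star$, and put $\tilde a=\eta_1-a^\star$. Suppose that $(\eta_1,v)$ lies in a ball about $(a^\star,v^\star)$ on which $\nabla\Phi$ is $L$-Lipschitz. Since $|v-v^\star|\le|X|$,
$$\nabla_1\Phi(a^\star+t\tilde a,v)^{\mathsf T}\tilde a\ge t\mu|\tilde a|^2-L|\tilde a||X|,\qquad t\in[0,1].$$
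Setting $t=1$ gives $\mu|\tilde a|\le|\nabla_1\Phi(\eta_1,v)|+L|X|$. Integrating in $t$ gives
$$W\ge\Phi(\eta_1,v)-\Phi(a^\star,v)\ge\tfrac\mu4|\tilde a|^2-\tfrac{L^2}\mu|X|^2.$$
Convexity gives $\varphi(v)\ge\Phi(a^\star,v^\star)+\nabla_2\Phi(a^\star,v^\star)^{\mathsf T}(v-v^\star)$, and so $W\le\frac L2(|\tilde a|^2+|X|^2)$.

Consequently $V$ is bounded above and below by positive multiples of $|\tilde a|^2+|X|^2$. This quantity is comparable to the squared distance from the equilibrium. Moreover, (16) now gives $\dot V\le-c''V$ with $c''>0$, which proves local exponential stability. Under the final hypothesis of the theorem, these estimates hold on the whole state space. $\square$

### B. General Output Costs

Condition (3) excludes output barriers and rapidly growing output costs. It can be avoided with $r$ further integrators. Introduce a virtual input $y\in\mathcal Z$ that does not act on the plant. Treat $f_0(u)+g_0(y)$ as an input cost, and add the constraint $y-z=0$.

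This *lifted problem* is equivalent to (2) and has no output cost. Its constraint matrix and our choice of gain are
$$\hat N=\begin{bmatrix}N&0\\-G_u&I\end{bmatrix},\qquad\hat K=\begin{bmatrix}K&0\\G_uK&I\end{bmatrix}.$$
While the projection is inactive, the extra controller equations are $y=G_uu+\eta_3$ and $\tau_2\dot\eta_3=z-y$. Thus $\eta_3$ is a disturbance estimate of the kind used in internal model control [21].

**Corollary 4.2 (Cost-Independent Tuning).** Let Assumption 2.1 hold, let $f_0$ and $g_0$ be barriers, and let the solution sets of (2) be bounded. Let $\hat\chi$ be a coupling bound for the lifted problem. Then the controller (10) built for that problem solves Problem 2.1, with input $(u,y)$, for all
$$\tau_1>0,\qquad\tau_2>\hat\chi\,\nu\,\|\operatorname{col}(H_z,I)\Psi\|_\infty.$$
If $f_0$ and $g_0$ are separable, $\hat\chi$ may be computed from (8) with $R=\hat K$. The threshold then depends on neither cost.

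*Proof:* The lifted cost is a barrier on $\mathcal U\times\mathcal Z$, and $\hat N$ has full row rank. Assumptions 2.1 and 2.2 therefore hold for the lifted problem, with $E=0$. We have $\hat N\hat K=[\,0\ \ \operatorname{diag}(M,I)\,]$, so the gain is admissible and $\nu$ is unchanged. Finally, $H_z$ becomes $\operatorname{col}(H_z,-I)$ and $\Psi$ becomes $[\,\Psi\ \ 0\,]$. Apply Theorem 4.1 and Lemma 3.2(i). $\square$

The virtual input stays in $\operatorname{int}\mathcal Z$, but the physical output $z$ may leave this set during transients.

### C. Local Tuning under the Original Hypotheses

The next result needs neither Assumption 2.2 nor a coupling bound. It does need the optimal point to be interior, which is implicit in [1] because the gradients are evaluated there.

**Proposition 4.3 (Local Tuning).** Let Assumption 2.1 hold, and fix $w$. Suppose that $\Phi(\cdot,v^\star)$ is $\mu$-strongly convex and that the optimal point is interior to $\mathcal U\times\mathcal Z$. Choose $L$ and $E$ such that, near this point, $\nabla\Phi$ is $L$-Lipschitz and (3) holds. If
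$$\frac{\ell_1}{\tau_1}+\frac{\ell_2}{\tau_2}<\frac\mu{2L},$$
then (1) and (4), with $K_1=T_u$, have a unique equilibrium, which is optimal and locally exponentially stable.

*Proof:* Equations (12) and (13) hold with $v=\eta_2$, the bound on $d$ being valid locally. They show that the equilibrium is unique and optimal. Let $\xi=(\tilde x,\tilde\eta)$ be the deviation from it. Put $\alpha=\ell_1/\tau_1$, $\beta=\ell_2/\tau_2$ and $\kappa=L/\mu\ge1$.

Consider a solution that stays in a small fixed neighborhood of the equilibrium on $[0,t]$. Let $\|\cdot\|_t$ be the $\mathcal L_2[0,t]$ norm. We write $\lesssim$ for an inequality that holds up to an additive term $c|\xi(0)|$, with $c$ independent of $t$ and of the solution.

In (12), the transfer matrix from $\tilde\eta$ to $\tilde\eta_2$ equals that from $\dot\eta$ to $\dot\eta_2$. Hence
$$\|d\|_t\lesssim\alpha\tau_1\|\dot\eta\|_t,\qquad\|\dot\eta_2\|_t\lesssim\beta\|\dot\eta\|_t,\qquad\|\tilde\eta_2\|_t\lesssim\beta\|\tilde\eta\|_t.$$
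By (13), $\tau_1\|\dot\eta\|_t\lesssim L\|\tilde\eta\|_t+(\alpha+\beta)\tau_1\|\dot\eta\|_t$. Since $\alpha+\beta<\frac12$, it follows that $\|d\|_t\lesssim2\alpha L\|\tilde\eta\|_t$.

Strong convexity gives
$$\tfrac{\tau_1}2\tfrac d{dt}|\tilde\eta_1|^2\le-\mu|\tilde\eta_1|^2+|\tilde\eta_1|\,(L|\tilde\eta_2|+|d|).$$
Integration and the Cauchy–Schwarz inequality yield $\mu\|\tilde\eta_1\|_t\lesssim L\|\tilde\eta_2\|_t+\|d\|_t$. Altogether,
$$\|\tilde\eta\|_t\lesssim(\beta+\kappa\beta+2\kappa\alpha)\|\tilde\eta\|_t\le2\kappa(\alpha+\beta)\|\tilde\eta\|_t.$$
The last coefficient is less than one and $A$ is Hurwitz, so $\|\xi\|_t\le c_1|\xi(0)|$.

Locally $|\dot\xi|\le c_2|\xi|$, so integrating $\frac d{dt}|\xi|^2$ gives $|\xi(t)|\le c_3|\xi(0)|$. Solutions that start close enough therefore never leave the neighborhood. Applying this bound from each initial time in $[0,t]$ gives
$$t|\xi(t)|^2\le c_3^2\|\xi\|_t^2\le c_1^2c_3^2|\xi(0)|^2.$$
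The deviation thus halves over a fixed time, which proves exponential stability. $\square$

### D. Sharpness

We now show that (11) cannot be relaxed without more information about the plant. Every stable, strictly proper, real-rational $\Psi$ arises from a plant with DC gain $G_u$, namely a minimal realization of $G_u+s\Psi(s)K^{-1}$.

In the counterexamples, $M=I$ and $v^\star\in\operatorname{int}\mathcal V$, so (10) agrees with (4) near the equilibrium. For $\operatorname{Re}s\ge0$, the linearized closed loop has a solution with controller state $\eta e^{st}$ and plant state $(sI-A)^{-1}BK\eta e^{st}$ whenever
$$\begin{aligned}\tau_1s\eta_1&=-\Phi_{11}\eta_1-\Phi_{12}\eta_2-sT_z^{\mathsf T}(\nabla^2g_0)\Psi(s)\eta,\\ \tau_2s\eta_2&=-\eta_2-sH_z\Psi(s)\eta.\end{aligned}\tag{17}$$

**Theorem 4.4 (Sharpness of the Ellipse).** Let $\bar\ell_1,\bar\ell_2,\tau_1,\tau_2>0$ and $\chi\ge1$ satisfy $(\bar\ell_1/\tau_1)^2+(\chi\bar\ell_2/\tau_2)^2>1$. Then there is an instance satisfying Assumptions 2.1 and 2.2, with strongly convex quadratic $\Phi$, coupling bound $\chi$, and $\ell_i\le\bar\ell_i$, whose closed loop has a nonconstant periodic solution.

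*Proof:* Take $m=r=2$, $\mathcal U=\mathbb R^2$, $\mathcal V=\mathbb R$, $\mathcal W=\{0\}$, $G_u=K=I$, $H_z=[0\ \ 1]$ and $H_u=0$. Let $g_0=\frac12z_1^2$ and $E=[1\ \ 0]$. With $\sigma=\sqrt{\chi^2-1}$, let
$$f_0(u)=\tfrac k2(u_1-\sigma u_2)^2+\tfrac{k'}2u_2^2-\tfrac12u_1^2.$$
For each $k>1$, this is strongly convex when $k'$ is large. We have $\Phi_{11}=k$ and $\Phi_{12}=-k\sigma$, so $\chi$ is a coupling bound by Lemma 3.2(iii).

Let $\Psi_1,\Psi_2$ be the rows of $\Psi$. With $s=j\omega$ and $k=\theta\tau_1\omega$, equations (17) read $\Psi_i(j\omega)\eta=c_i$, where
$$c_1=-\tau_1\big((1-j\theta)\eta_1+j\theta\sigma\eta_2\big),\qquad c_2=-\big(\tau_2+\tfrac1{j\omega}\big)\eta_2.$$
By hypothesis, there is $\beta$ with
$$0<\beta<\min\{\bar\ell_2/\tau_2,\ 1/\chi\},\qquad 1-\chi^2\beta^2<(\bar\ell_1/\tau_1)^2.$$
Take $\eta_1=\sqrt{1-\beta^2}$ and $|\eta_2|=\beta$. Then $|\eta|=1$ and $\eta_1>\sigma\beta$. For each $\theta>0$, the phase of $\eta_2$ can be chosen so that
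$$|c_1|/\tau_1=\eta_1\sqrt{1+\theta^2}-\theta\sigma\beta.$$
The infimum of the right side over $\theta>0$ is $\sqrt{\eta_1^2-\sigma^2\beta^2}=\sqrt{1-\chi^2\beta^2}$. Fix $\theta$ with $|c_1|<\bar\ell_1$. Then take $\omega$ so large that $k>1$ and $|c_2|<\bar\ell_2$.

It remains to interpolate, as in the necessity proof of the small-gain theorem [22]. For any $c\in\mathbb C$, there is $\lambda>0$ such that
$$\psi(s)=|c|\left(\frac{\lambda-s}{\lambda+s}\right)^3\frac{2\omega s}{(s+\omega)^2}$$
satisfies $\psi(j\omega)=c$ and $\|\psi\|_\infty=|c|$. Indeed, the last factor attains its peak value $1$ at $j\omega$, and the phase of the all-pass factor there ranges over $(-3\pi,0)$. Choose entry $(i,l)$ of $\Psi$ in this way, with $c=c_i\overline{\eta_l}$. Then $\Psi_i(j\omega)\eta=c_i$ and $\ell_i=\|\Psi_i\|_\infty\le|c_i|<\bar\ell_i$. The closed loop is linear, and $\operatorname{Re}(\eta e^{j\omega t})$ gives the required solution. $\square$

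For input costs, sharpness does not depend on a specially chosen cost.

**Theorem 4.5 (Sharpness for Each Cost).** Fix $G_u,H_z,H_u,K$, with $M=I$ and $H_z$ of full row rank, and fix $\ell>0$. Let $g_0=0$, and let $f_0$ be a twice continuously differentiable convex barrier with $\Phi_{11}\succ0$. Let $\chi_{\rm H}\in[1,\infty]$ be given by (9).

Consider all instances satisfying Assumptions 2.1 and 2.2 that are obtained by adding a linear term to $f_0$, choosing the offset $\tilde Nw$, and choosing a stable plant with DC gain $G_u$ and $\ell_2\le\ell$. In each, take $v^\star\in\operatorname{int}\mathcal V$.

(i) If $\tau_2>\chi_{\rm H}\ell$, then (10) solves Problem 2.1 for every instance and every $\tau_1>0$.

(ii) If $\tau_2<\chi_{\rm H}\ell$, then for some instance the optimal equilibrium is unstable for all sufficiently small $\tau_1>0$.

*Proof:* Linear terms do not change (9), so (i) follows from Theorem 4.1 and Lemma 3.2(iii).

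For (ii), define at each point of $\mathcal D$
$$Z(\lambda)=\operatorname{col}\big(-(\lambda I+\Phi_{11})^{-1}\Phi_{12},\ I\big),\qquad Z_0=Z(0).$$
By (9), there is a point $(a^\circ,b^\circ)$ at which $\ell\|Z_0\|>\tau_2$. Choose the linear term so that $\nabla\Phi(a^\circ,b^\circ)=0$, and the offset so that $v^\star=b^\circ$. This point is then the unique optimizer. For $0<\epsilon<\ell\|Z_0\|-\tau_2$, take
$$\Psi(s)=-\frac\ell{1+\epsilon s}\,\frac{H_z^\dagger Z_0^{\mathsf T}}{\|Z_0\|},$$
which has $\ell_2=\ell$. The first equation of (17) gives $\eta=Z(\tau_1s)\eta_2$. The second then has a nonzero solution if
$$\det\Big[(1+\tau_2s)(1+\epsilon s)I-\frac{\ell s}{\|Z_0\|}Z_0^{\mathsf T}Z(\tau_1s)\Big]=0.$$
At $\tau_1=0$, this determinant is a nonzero polynomial with the factor
$$\tau_2\epsilon s^2+(\tau_2+\epsilon-\ell\|Z_0\|)s+1,$$
whose roots have positive real part. As $\tau_1\to0$, the determinant converges to this polynomial uniformly on compact subsets of the open right half-plane. By Rouché's theorem, it has a zero there for all small $\tau_1$. The linearization has an eigenvalue with positive real part, so the equilibrium is unstable. $\square$

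Over this family, local stability and global stability therefore have the same threshold. Our last result concerns the gain selection. Among the gains allowed in [1], those with $NK_1=0$ are exactly the gains $K_1=T_uP$. No other choice permits an arbitrary $\tau_1$ for all input costs.

**Proposition 4.6 (Gain Selection).** Let $g_0=0$ and $NK_1\ne0$. There is a strongly convex quadratic $f_0$ such that, for every $\tau_2>0$, the closed loop (1), (4) is unstable for all sufficiently small $\tau_1>0$.

*Proof:* Let $\Sigma=K_1T_u^{\mathsf T}+T_uK_1^{\mathsf T}$, and choose $y\in\operatorname{range}(N^{\mathsf T})$ with $K_1^{\mathsf T}y\ne0$. Then $y^{\mathsf T}\Sigma y=0$ and $\Sigma y\ne0$, so $\Sigma$ is not positive semidefinite. Hence $\operatorname{tr}(Q\Sigma)<0$ for some $Q\succ0$. For $f_0=\frac12u^{\mathsf T}Qu$, the closed-loop matrix has trace
$$\operatorname{tr}A-\frac{\operatorname{tr}(Q\Sigma)}{2\tau_1}-\frac{\operatorname{tr}((H_zD+H_u)K_2)}{\tau_2},$$
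which is positive for small $\tau_1$. $\square$

## V. Examples

### A. Two Actuators with an Inverse Response

The bound can be nearly exact for a fixed plant. For $\vartheta,\epsilon>0$, consider
$$z=\frac{1-\vartheta s}{1+\epsilon s}u_1+u_2+w,$$
with constraint $z=0$, $\mathcal U=\mathbb R^2$, a separable input cost and $g_0=0$. Choose $T_u=\frac12\operatorname{col}(1,-1)$ and $K_2=\frac12\operatorname{col}(1,1)$. Then $M=1$, $\chi_{\rm sep}=\sqrt2$ and $\ell_2=(\vartheta+\epsilon)/\sqrt2$. By Theorem 4.1, the controller (4) with $K_1=T_u$ is globally stabilizing whenever
$$\tau_1>0,\qquad\tau_2>\vartheta+\epsilon,$$
for every separable cost satisfying Assumptions 2.1 and 2.2.

Conversely, take $f_0=\frac12(\rho u_1^2+u_2^2)$ with $\rho>0$. The cost loop gives
$$u_1=\frac{1+2\tau_1s}{1+\rho+4\tau_1s}\,\eta_2,\qquad u_2=\eta_2-u_1.$$
As $\rho,\tau_1\to0$, the characteristic equation tends to $\tau_2\epsilon s^2+(\tau_2-\vartheta)s+1=0$. Every $\tau_2<\vartheta$ therefore fails for some $\rho$ and $\tau_1$. The best uniform threshold for this plant lies in $[\vartheta,\vartheta+\epsilon]$.

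### B. Frequency Control in Power Systems

We revisit the dispatch problem of [1, Sec. V-B]. The plant is a stable linear network model. Its inputs are the set-points of $m$ generators, its outputs are the frequency deviations $\Delta\omega$, and $G_u=\beta^{-1}\mathbf 1\mathbf 1^{\mathsf T}$. The task is to minimize $f_0(u)=\sum_iJ_i(u_i)$ subject to $\beta\Delta\omega_m=0$, so that $N=\mathbf 1^{\mathsf T}$. Generation limits are encoded as barriers in the $J_i$.

Let $\mathsf L$ be the Laplacian of a connected, undirected, weighted communication graph. Factor it as $\mathsf L=T_uT_u^{\mathsf T}$ with $T_u\in\mathbb R^{m\times(m-1)}$, and let $K_2$ be the unit vector $\mathsf e_m$. With $y=T_u\eta_1$, so that $\mathbf 1^{\mathsf T}y=0$, the controller (10) becomes
$$\tau_1\dot y=-\mathsf L\nabla f_0(u),\qquad\tau_2\dot\eta_2=-\beta\Delta\omega_m-(\eta_2-v),\qquad u=y+\mathsf e_mv.$$
Here $v$ is $\eta_2$ saturated to the interval $\mathcal V$. All units average their marginal costs, and unit $m$ also integrates its frequency deviation.

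To evaluate (8), let $\mathcal I$ omit the index $i$, and put $a=-T_{u,\mathcal I}^{-1}K_{2,\mathcal I}$. The vector $T_ua+\mathsf e_m$ vanishes on $\mathcal I$ and has sum one, so it equals $\mathsf e_i$. Hence
$$|a|^2=(\mathsf e_i-\mathsf e_m)^{\mathsf T}\mathsf L^\dagger(\mathsf e_i-\mathsf e_m)=:\mathsf R_{im},$$
which is the effective resistance between nodes $i$ and $m$ of the communication graph. Theorem 4.1 gives global convergence to the set of optimal dispatches whenever
$$\tau_1>0,\qquad\tau_2>\Big(1+\max_i\mathsf R_{im}\Big)^{1/2}\,\|\beta\mathsf e_m^{\mathsf T}\Psi\|_\infty.$$
Set-points that start strictly within their limits remain so. The same time constants serve all generation costs satisfying Assumptions 2.1 and 2.2.

## VI. Conclusions

With the gain $K_1=T_uP$, the two loops of the stabilizer in [1] do not need separate time scales. Under Assumption 2.2 and a finite coupling bound, with anti-windup when inputs are limited, the closed loop is globally stable throughout the ellipse (11). For separable costs, the coupling bound does not depend on the cost. Our sharpness results concern the worst case over plants with given bounds on $\ell_1$ and $\ell_2$, so a particular plant may admit a larger region. The case of equality in (11), errors in the DC gain, and nonlinear plants are not treated here.
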